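\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
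\DeclareMathOperator{\CGM}{CGM}
\DeclareMathOperator{\GCGM}{GCGM}

\title{A Direct Proof of the Gaussian Approximation\\
of Collective Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Collective Graphical Model (CGM) is the joint law of the contingency
tables obtained by counting the members of an i.i.d.\ population. The main
theorem of Liu, Sheldon, and Dietterich (2014) says that these tables are
asymptotically Gaussian, and that the approximating Gaussian (GCGM) is
Markov on the same junction tree. Their argument for the second claim uses
the exact mass function of the CGM, followed by a limiting principle that is
false in general. This paper replaces both steps with one covariance
calculation for a single individual. The calculation uses no limit, Gaussian
density, or matrix inverse, and it allows zero probabilities. It also gives
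the conditional distributions of the GCGM in closed form.
\end{abstract}

\section{Introduction}

Suppose that many birds move independently among a set of sites, and that we
record only how many are at each site on each day. Given today's counts, the
expected counts for tomorrow are found by multiplying by the transition
matrix of one bird. This prediction is linear, however complicated the
behavior of the bird may be, and earlier counts do not improve it. We will
see that these two facts are enough to determine the dependence structure of
the Gaussian approximation to the counts.

The CGM of \citet{sheldon2011} extends this setting from Markov chains to
discrete graphical models, with one table of counts for each clique and
separator of a junction tree. To speed up inference, \citet{liu2014}
replaced the CGM by the Gaussian having the same first two moments, which
they called the GCGM. Their Theorem~1 states that (i) this approximation is
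correct in the large-population limit, and (ii) it satisfies the conditional
independence relations of the junction tree. Part~(i) is the central limit
theorem. Part~(ii), which justifies message passing, is the substance of the
result.

Earlier work offers two routes to part~(ii). \citet{liu2014} start from the
exact mass function of the CGM, which goes back to \citet{sundberg1975},
read off conditional independence for finite populations, and pass to the
limit. However, convergence in distribution does not preserve conditional
independence \citep[pp.~38--39]{lauritzen1996}, so the last step leaves a
gap (see Appendix~\ref{app:limit}). Alternatively, one can start from
Theorem~1 of \citet{loh2013}, who use convex duality for exponential
families to locate zeros in the inverse covariance matrix of a minimal set
of indicator variables. One must then convert the zeros into Gaussian
conditional independence and translate from minimal coordinates back to the
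full tables. This route requires strictly positive potentials.

This paper proves part~(ii) by subtracting the linear prediction described
above. The residual on one side of a separator is uncorrelated with
everything on the other side, and in a Gaussian vector this means that it is
independent of the other side. Apart from this property of Gaussians, the
argument needs only the factorization of the individual model.

The ingredients are classical. For Markov chains, the linear prediction
underlies conditional least squares estimation from aggregate data
\citep{miller1952,kalbfleisch1983}, and Proposition~2 of
\citet{bernstein2016} is essentially our Eq.~\eqref{eq:cov} for two
consecutive time steps. \citet{baba2004} show that conditional independence
forces zero partial correlation when regressions are linear. Passing from a
regression property to the Markov property of a Gaussian with matching
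moments is the idea behind the wide-sense Markov processes of
\citet{doob1953}. Our contribution is to observe that these ideas, applied
to the indicator vector of a separator, prove the whole of part~(ii). None
of these results is assumed below.

\section{Problem Statement and Notation}

An individual is a random vector $X=(X_v : v\in V)$, where $V$ is finite and
each $X_v$ takes finitely many values. Its distribution is
\begin{equation}
\label{eq:model}
p(\x)=\frac1Z\prod_{C\in\cC}\phi_C(\x_C),
\end{equation}
where the cliques $C\in\cC$ cover $V$ and the potentials $\phi_C$ are
non-negative. We write $\thetab$ for the log-potentials, which may equal
$-\infty$. For $A\subseteq V$, the \emph{indicator vector} $\bI_A$ has one
entry for each configuration $i_A$ of $X_A$. That entry is $1$ if $X_A=i_A$
and $0$ otherwise. Thus $\mub_A=\E[\bI_A]$ is the marginal distribution of
$X_A$.

We use conditional independence in the following standard form:
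$Y\indep Y'\mid Y''$ if and only if the conditional law of $Y$ given
$(Y',Y'')$ can be chosen to depend on $Y''$ alone.

\paragraph{Junction Trees.}
As in \citet{liu2014}, the cliques are assumed to be arranged in a junction
tree. On each edge $(C,C')$ we insert a node for the separator $C\cap C'$.
Call the resulting tree $\cT$ and the set of separators $\cS$. The defining
\emph{running intersection property} says that a variable belonging to two
nodes of $\cT$ belongs to every node on the path between them. A separator
may occur at several nodes, in which case those nodes carry the same vectors.

A \emph{split} of $\cT$ at a node $S$ (a separator or a clique) is a pair of
node sets $(\cA,\cB)$ formed by dividing the components of $\cT-S$ into two
groups and then adding $S$ to both. If $S$ separates $A$ from $B$, that is,
if it lies on the path between them, then some split at $S$ has $A\in\cA$
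and $B\in\cB$. The only fact we need about the individual model is its usual
Markov property.

\begin{proposition}
\label{prop:individual}
Let $(\cA,\cB)$ be a split at $S$, and let $U$ and $W$ be the sets of
variables appearing in $\cA$ and $\cB$, respectively. Then the conditional
law of $X_U$ given $X_W$ depends only on $X_S$.
\end{proposition}
\begin{proof}
Running intersection gives $U\cap W=S$. Grouping the potentials gives
$p(\x)=f(\x_U)g(\x_W)$. Conditioning on a value $\x_W$ of positive
probability therefore fixes $X_S=\x_S$ and leaves $X_{U\setminus S}$ with
law proportional to $f(\,\cdot\,,\x_S)$.
\end{proof}

\paragraph{The CGM Distribution.}
Stack the indicator vectors into $\bI=(\bI_A : A\in\cC\cup\cS)$. Draw $N$
independent individuals $X^1,\dots,X^N$ from \eqref{eq:model}, with stacked
indicator vectors $\bI^1,\dots,\bI^N$. Then $\CGM(N,\thetab)$ is by
definition the law of the vector of counts
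\[
\n^N=\bI^1+\dots+\bI^N .
\]
A set of nodes used as a subscript selects the corresponding blocks, as in
$\bI_{\cA}=(\bI_A : A\in\cA)$.

\section{Analyzing the GCGM by Linear Regression}

In this section we define the GCGM and prove the theorem. We then draw two
further conclusions from the same argument.

\begin{definition}[\citealp{liu2014}]
Let $\mub=\E[\bI]$ and $\Sigma=\cov(\bI,\bI)$. Then $\GCGM(N,\thetab)$ is
the law $\cN(N\mub,N\Sigma)$.
\end{definition}

The matrix $\Sigma$ is singular, but this will not matter. Two jointly
Gaussian vectors with zero cross-covariance are independent whatever their
ranks, because their joint characteristic function factors.

\begin{theorem}
\label{thm:main}
Let $\n^N\sim\CGM(N,\thetab)$ and $\z\sim\GCGM(N,\thetab)$.
\begin{itemize}
\item[(i)] As $N\to\infty$, the vector $(\n^N-N\mub)/\sqrt N$ converges in
distribution to $\cN(\mathbf 0,\Sigma)$.
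\item[(ii)] For every $N$ and every split $(\cA,\cB)$ at a node $S$, we have
$\z_{\cA}\indep\z_{\cB}\mid\z_S$. In particular, $\z_A\indep\z_B\mid\z_S$
whenever $S$ separates $A,B\in\cC\cup\cS$ in $\cT$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i): This is the usual central limit argument. For a fixed vector
$\bt$, the variable $\bt^T(\bI-\mub)$ is bounded, with mean $0$ and variance
$\bt^T\Sigma\bt$. Independence and Taylor expansion give
\[
\E\exp\Big(\frac{\mathrm{i}\,\bt^T(\n^N-N\mub)}{\sqrt N}\Big)
=\Big(1-\frac{\bt^T\Sigma\bt}{2N}+O(N^{-3/2})\Big)^{N}
\longrightarrow e^{-\bt^T\Sigma\bt/2}.
\]
The limit is the characteristic function of $\cN(\mathbf 0,\Sigma)$, so
L\'evy's continuity theorem gives convergence in distribution.

Proof of (ii): Any vector-valued function of $X_S$ can be written as
$P\,\bI_S$, by listing its values as the columns of $P$. So by
Proposition~\ref{prop:individual} there is a constant matrix $P$ with
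\begin{equation}
\label{eq:linear}
\E[\bI_{\cA}\mid X_W]=P\,\bI_S .
\end{equation}
The residual $\bI_{\cA}-P\,\bI_S$ has mean zero given $X_W$, so it is
uncorrelated with $\bI_{\cB}$, which is a function of $X_W$. Since the
covariance of $\z$ is $N$ times that of $\bI$,
\begin{equation}
\label{eq:cov}
\cov(\z_{\cA}-P\,\z_S,\ \z_{\cB})
=N\cov(\bI_{\cA}-P\,\bI_S,\ \bI_{\cB})=0 .
\end{equation}
As $\z$ is Gaussian, $\e=\z_{\cA}-P\,\z_S$ is independent of $\z_{\cB}$,
which includes $\z_S$. Hence the conditional law of $\z_{\cA}$ given
$\z_{\cB}$ is the law of $\e$ shifted by $P\,\z_S$. This depends on $\z_S$
alone.
\end{proof}

\noindent\textbf{Remark:} The junction tree was used only to obtain
Eq.~\eqref{eq:linear}. Let $X$ have any distribution on a finite product
set, and suppose that $X_A\indep X_B\mid X_S$. The same proof, with
$\cA=\{A\}$, $\cB=\{B,S\}$ and $W=B\cup S$, shows that the Gaussian with the
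moments of the three count tables satisfies $\z_A\indep\z_B\mid\z_S$.

\subsection{Conditional Distributions}

Message passing requires the law of each table given a neighboring one.
\citet{liu2014} obtain these laws by changing to full-rank coordinates and
applying the Gaussian conditioning formulas. The proof above supplies them
in the original coordinates.

Root $\cT$ at a node $R$, and write $A'$ for the parent of a node $A\ne R$.
Let $P_A$ be the matrix with entries $\Pr(X_A=i_A\mid X_{A'}=i_{A'})$,
taking a column to be zero if $i_{A'}$ has probability zero.

\begin{proposition}
\label{prop:recursion}
The GCGM satisfies $\z_A=P_A\,\z_{A'}+\e_A$ for all $A\neq R$, where $\z_R$
and the vectors $\e_A$ are mutually independent and
\[
\e_A\sim\cN\Big(\mathbf 0,\;
N\big[\diag(\mub_A)-P_A\diag(\mub_{A'})P_A^T\big]\Big).
\]
\end{proposition}
\begin{proof}
Order the nodes so that parents precede children. For a given $A$, split at
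$A'$ so that $\cA$ consists of $A'$, $A$, and the descendants of $A$. Every
node preceding $A$ lies in $\cB$. In Eq.~\eqref{eq:linear} we may take the
$A$ block of $P$ to be $P_A$, so $\e_A=\z_A-P_A\z_{A'}$ is independent of
$\z_{\cB}$. Since $\z_{\cB}$ determines $\z_R$ and all earlier residuals,
mutual independence follows.

The vector $\bI_A-P_A\bI_{A'}$ has mean zero given $X_{A'}$. Its mean is
therefore zero, and its covariance is
$\E[\bI_A\bI_A^T]-P_A\,\E[\bI_{A'}\bI_{A'}^T]\,P_A^T$. Now use
$\E[\bI_A\bI_A^T]=\diag(\mub_A)$, likewise for $A'$, and scale by $N$.
\end{proof}

\subsection{Conditioning on Several Tables}

Theorem~\ref{thm:main} conditions on one table at a time. On a tree this
already implies the global Markov property. The CGM has that property too,
as is known from \citet{dawid1993} and \citet{liu2014}, so the two models
obey all the relations encoded by $\cT$.

\begin{proposition}
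\label{prop:global}
Let $\y$ be either $\z$ or $\n^N$, and let $\cK$ be any set of nodes of
$\cT$. Given $\y_{\cK}$, the blocks $\y_{\cH}$ belonging to the different
components $\cH$ of $\cT-\cK$ are mutually independent.
\end{proposition}

A proof of both cases, again without the mass function of the CGM, is in
Appendix~\ref{app:global}.

\section{Concluding Remarks}

This paper has proved the Gaussian approximation theorem of \citet{liu2014}
for all non-negative potentials. Conditional independence in the GCGM has a
simple cause: every function of a separator's state is linear in its
indicator vector. The Markov property of one individual therefore yields an
identity between covariances, and any Gaussian with those covariances is
Markov as well. The size of the population plays no part in this argument.

\appendix

\section{Proof of Proposition~\ref{prop:global}}
\label{app:global}

We first check that $\y_{\cA}\indep\y_{\cB}\mid\y_S$ for every split. For
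$\z$ this is Theorem~\ref{thm:main}. For $\n=\n^N$, condition on
$X_W^1,\dots,X_W^N$, which determine $\n_{\cB}$. By
Proposition~\ref{prop:individual}, $\n_{\cA}$ is then a sum of independent
terms, where for each $i_S$ there are $\n_S(i_S)$ terms distributed as
$\bI_{\cA}$ given $X_S=i_S$. The law of this sum depends only on $\n_S$.

Now fix a component $\cH$ of $\cT-\cK$, and let $S_1,\dots,S_r\in\cK$ be its
neighbors. Let $\cR_j$ be the union of the components of $\cT-S_j$ that do
not contain $\cH$. Since $\cT$ is a tree, the sets $\cH$,
$\{S_1,\dots,S_r\}$, $\cR_1,\dots,\cR_r$ partition its nodes. Splitting at
$S_j$ shows that, given $\y_{S_j}$, the vector $\y_{\cR_j}$ is independent
of all the remaining blocks jointly. Moving some of those blocks into the
conditioning set (the weak union rule) gives
\[
\y_{\cH}\indep\y_{\cR_j}\;\big|\;
\y_{S_1},\dots,\y_{S_r},\ \y_{\cR_{j+1}},\dots,\y_{\cR_r}.
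\]
In the conditional law of $\y_{\cH}$ given all other blocks, we may
therefore drop $\y_{\cR_1},\dots,\y_{\cR_r}$ in turn. What remains depends
only on $\y_{\cK}$. So, given $\y_{\cK}$, each component is independent of
all the others jointly, which is mutual independence. \qed

\section{The Limiting Argument: Additional Details}
\label{app:limit}

Appendix~B of \citet{liu2014} asserts that a conditional independence
relation holding along a sequence of random vectors also holds for their
limit in distribution. For a counterexample, let $\xi$ be uniform on
$\{-1,1\}$. In $(\xi,\xi,\xi/N)$ the first two coordinates are conditionally
independent given the third, which determines them. In the limit
$(\xi,\xi,0)$ they are not.

The step that fails is the passage from independence given the random vector
$\n_S$ to independence given an arbitrary event $\{\n_S\in\gamma\}$. With
$\gamma$ the whole space, that step would make $\n_A$ and $\n_B$
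unconditionally independent.

Convergence in total variation does preserve conditional independence
\citep{lauritzen2024}, but it is not available here: the normalized counts
have finite support, while their limit has no atoms unless $\Sigma=0$. The
gap concerns only the original proof. The statement is correct, as
Theorem~\ref{thm:main} shows.

\end{document}
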